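# Exact error exponents for detection of switching regimes under mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the error probabilities can be made when random switches of regime are to be detected in a dependent sample of size $N$. Dependence is measured by the covariance coefficients $\rho_{r,s}$, $0\le r,s\le1$, which include $\alpha$-, $\rho$-, $\varphi$- and $\psi$-mixing. In theorems 1 and 2 we bound the errors of a vote over short blocks of the sample. In theorems 3 and 4 we construct least favourable stationary sequences and prove that no method does better. If $r,s<1$ and the coefficient at distance $d$ decreases as $e^{-cd}$, the minimax error is $\exp\{-(1+o(1))\lambda cN/(2\ln N)\}$, where $e^{-\lambda(1-r)}+e^{-\lambda(1-s)}=1$. So exponentially small errors are unattainable even under geometric $\rho$-mixing, and the exponent does not depend on the size or the frequency of the switches. For hyperbolic coefficients the error is of power, log-normal or stretched exponential type according as $r+s<1$, $r+s=1$ or $r+s>1$. In theorem 5 we prove that, at geometric rates, no test which ignores the order of observations is optimal.

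## 1. Introduction

The subject of this paper is retrospective detection of random, transitory switches in a dependent sample. Our aim is to find the best possible decay of the error probabilities under a given mixing condition, and a method that attains it.

We begin with earlier work. Brodsky and Darkhovsky (2013) proposed a nonparametric test for switches and stated exponential bounds for its errors under $\psi$-mixing. They called it asymptotically optimal because this order agrees with a lower bound for independent observations. They also remarked that $\alpha$-mixing would lead to hyperbolic bounds. Two questions remain. What happens between these two conditions? And which method is optimal when the lower bound, too, allows for dependence? The intermediate conditions matter: the Gaussian autoregression used in that paper to calibrate the threshold is $\rho$-mixing but not $\psi$-mixing.

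Averages of bounded $\varphi$-mixing sequences converge exponentially fast (Schonmann, 1989; Bryc and Smoleński, 1993). Bryc and Dembo (1996) proved the large deviation principle under sufficiently fast superexponential $\alpha$-mixing. For geometric $\alpha$-mixing, Merlevède, Peligrad and Rio (2009, corollary 12) obtained the upper bound $\exp(-\mathrm{const}\cdot N/\ln N)$ by a Cantor set construction. For hyperbolic $\alpha$-mixing, power bounds are known and sharp (Rio, 2000; Dedecker, Gouëzel and Merlevède, 2018). For $\rho$-mixing, the moment inequalities of Shao (1995) give decay faster than any power. Voting over blocks goes back to Nemirovsky and Yudin (1983), and Lovas and Tukora (2026) gave upper bounds for such procedures under $\alpha$-mixing.

We use the coefficients $\rho_{r,s}$ studied by Bradley and Bryc (1985). The table gives the asymptotics of $-\ln w$, where $w$ is the minimax value of the larger of the two error probabilities. The constants $\lambda,\kappa,\theta$ are defined in (1), and $r,s<1$ in the first three rows.

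| | $\rho_{r,s}(d)\le Bd^{-c}$ | $\rho_{r,s}(d)\le Be^{-cd}$ |
|---|---|---|
| $r+s<1$ (includes $\alpha$) | $c\ln N/(1-r-s)$ | $\lambda cN/(2\ln N)$ |
| $r+s=1$ (includes $\rho$) | $c\ln^2N/(2\kappa)$ | $\lambda cN/(2\ln N)$ |
| $r+s>1$ | $N^{\theta+o(1)}$ | $\lambda cN/(2\ln N)$ |
| $r=1$ or $s=1$ (includes $\varphi,\psi$) | of order $N$ | of order $N$ |

The last row and the hyperbolic $\alpha$-mixing entry are essentially known, as is the attainability of the order $N/\ln N$. We know of no published counterpart of the rest. The proofs also give the worst-case large deviations of bounded averages under each condition.

Section 2 describes the method, bounds its errors and proves its optimality. Section 3 contains generalizations. The longer proofs follow the conclusion.

## 2. Binary mixtures

### 2.1. Problem statement and the detection/estimation method

Each of the observations $x_1,\dots,x_N$ has the density
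$$f_\epsilon(x)=(1-\epsilon)f_0(x)+\epsilon f_0(x-h),$$
where $f_0,\epsilon,h$ are unknown. We test $H_0:\epsilon=0$ against $0<\epsilon<1/2$, $h\ne0$, and estimate $\epsilon$ under the alternative. Fix $C>0$ and $0<\tau<1$.

1) Cut the sample into $n=\lfloor N/\ell\rfloor$ consecutive blocks of length $\ell=\lfloor\sqrt{\ln N}\rfloor$.

2) In each block, with block mean $\bar x$, compute the statistic of Brodsky and Darkhovsky,
$$\Psi_\ell(b)=\frac1\ell\sum_i(x_i-\bar x)\,\mathbb I\{|x_i-\bar x|<b\}.$$
The block raises an alarm if $\sup_{b>0}|\Psi_\ell(b)|>C$.

3) Reject $H_0$ if at least $\tau n$ blocks raise an alarm.

4) In each block find the root $t\in(0,1/2]$ of $(1/t-1)(1/t-2)=\max(0,m_3/\bar x^3)$, where $m_3$ is the third central moment of the block. (Put $t=1/2$ if $\bar x=0$.) The estimate $\hat\epsilon_N$ is a median of these roots.

### 2.2. Main results

**A1. Mixing conditions.** For a random sequence $\{x_i\}$ put
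$$\rho_{r,s}(d)=\sup\frac{|\mathrm{Cov}(\xi,\zeta)|}{\|\xi\|_{1/r}\|\zeta\|_{1/s}},\qquad 1/0=\infty .$$
The supremum is over all $t$, all bounded real functions $\xi$ of $\{x_i,\ i\le t\}$, and all bounded real functions $\zeta$ of $\{x_i,\ i\ge t+d\}$. Then
$$\rho_{0,0}=4\alpha,\qquad\rho_{1/2,1/2}=\rho,\qquad\rho_{1,0}=2\varphi,\qquad\rho_{1,1}=\psi .$$
We fix $0\le r,s<1$ and $B,c>0$, and impose one of two conditions for all $d\ge1$:
$$\text{(G)}\quad\rho_{r,s}(d)\le Be^{-cd},\qquad\qquad\text{(H)}\quad\rho_{r,s}(d)\le Bd^{-c}.$$

**A2. Noise.** The density $f_0$ is even and $\int|x|^3f_0\,dx<\infty$.

Let $\mathcal K(f)$ be the class of sequences, stationary or not, which satisfy A1 and whose terms all have density $f$. The type 1 and type 2 errors of a test are
$$w_1=\sup_{\mathcal K(f_0)}\mathbf P\{\text{reject }H_0\},\qquad w_2=\sup_{\mathcal K(f_\epsilon)}\mathbf P\{\text{accept }H_0\}.$$

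Define $\lambda>0$, then $\kappa$ (for $r+s=1$) and $\theta\in(0,1)$ (for $r+s>1$), by
$$e^{-\lambda(1-r)}+e^{-\lambda(1-s)}=1,\qquad\kappa=-r\ln r-s\ln s,\qquad r^{\frac1{1-\theta}}+s^{\frac1{1-\theta}}=1.\tag{1}$$
The first equation is Shannon's (1948) equation for the capacity of a noiseless channel with letters of durations $1-r$ and $1-s$. Put
$$R_N(\tau)=\begin{cases}\tau\lambda cN/\ln N&\text{under (G)},\\ c\ln N/(1-r-s)&\text{under (H)},\ r+s<1,\\ c\ln^2N/(2\kappa)&\text{under (H)},\ r+s=1,\\ N^\theta&\text{under (H)},\ r+s>1.\end{cases}$$
We write $p_N\preceq e^{-R_N}$ if $-\ln p_N\ge(1+o(1))R_N$, and $p_N\succeq e^{-R_N}$ for the reverse inequality. In the fourth case only, the factor $1+o(1)$ is replaced by $N^{o(1)}$.

**Theorem 1.** *Let A1 hold, $0<\mu<z\le1$, $1\le\ell\le\sqrt{\ln N}$ and $n=\lfloor N/\ell\rfloor$. Let $y_j\in[0,1]$ be a function of the $j$-th block of length $\ell$, with $\mathbf Ey_j\le\mu$. Then, uniformly over all such sequences,*
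$$\mathbf P\Big\{\frac1n\sum_{j=1}^ny_j\ge z\Big\}\preceq\exp\Big\{-R_N\Big(\frac{z-\mu}{1-\mu}\Big)\Big\}.$$

Put $\Psi(b)=\int_{|x-\epsilon h|<b}(x-\epsilon h)f_\epsilon(x)\,dx$. This function vanishes identically exactly when $f_\epsilon$ is symmetric about its mean. Under the alternative it does not vanish, since the third central moment is $h^3\epsilon(1-\epsilon)(1-2\epsilon)\neq0$.

**Theorem 2.** *Let A1 and A2 hold. For every alternative with $\sup_b|\Psi(b)|>C$, the test of section 2.1 satisfies*
$$w_1\preceq e^{-R_N(\tau)},\qquad w_2\preceq e^{-R_N(1-\tau)}.$$
*For every alternative and every $\delta>0$,*
$$\sup_{\mathcal K(f_\epsilon)}\mathbf P\{|\hat\epsilon_N-\epsilon|>\delta\}\preceq e^{-R_N(1/2)}.$$

The method uses none of $f_0,r,s,B,c$, and it is the same under (G) and (H).

### 2.3. Asymptotic optimality

The lower bounds rest on the existence of mixing sequences with unusually probable long runs.

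**Theorem 3.** *For every large $M$ there is a strictly stationary $0$–$1$ sequence $\{Z_i\}$ satisfying A1 such that, as $M\to\infty$,*
$$p=\mathbf P\{Z_1=1\}\to0,\qquad\mathbf P\{Z_1=\dots=Z_M=1\}\succeq e^{-R_M(1)}.$$
*Under (G), both $p$ and $\sup_de^{cd}\rho_{r,s}(d)$ decrease faster than any power of $M$. Under (G) the same lower bound also holds, uniformly in $0\le j\le M$, for the events*
$$\Omega_j=\{Z_i=1\text{ for }1\le i\le j,\ \ Z_i=0\text{ for }j<i\le M^2\}.$$

Hence theorem 1 is exact already for $\ell=1$ and stationary sequences. Indeed, take $y_i=\mu'+(1-\mu')Z_i$, with $\mu'$ chosen so that $\mathbf Ey_i=\mu$. Then $\mu'\to\mu$, and a run of length $M=\lceil N(z-\mu')/(1-\mu')\rceil$ raises the average to at least $z$.

Under (G) we shall assume that for some $\gamma>0$
$$\int f_\epsilon^{1+\gamma}f_0^{-\gamma}\,dx<\infty.\tag{2}$$
This holds, for example, for Gaussian, Laplace and Student noise.

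**Theorem 4.** *The following bounds hold for all tests and estimates, even those which use $f_0$, $h$ and the competing values of $\epsilon$. They remain true if the classes $\mathcal K$ are restricted to strictly stationary sequences.*

1) *Under (G) and (2), for each $0<\tau<1$ every test satisfies at least one of*
$$w_1\ge e^{-(1+o(1))R_N(\tau)},\qquad w_2\ge e^{-(1+o(1))R_N(1-\tau)}.$$

2) *Under (H), $w_1\le1/2$ implies $w_2\succeq e^{-R_N(1)}$.*

3) *Let $\epsilon',\epsilon''\in(0,1/2)$ and $|\epsilon'-\epsilon''|>2\delta$. Under (G) or (H), every estimate $\tilde\epsilon_N$ satisfies*
$$\max_{\epsilon\in\{\epsilon',\epsilon''\}}\ \sup_{\mathcal K(f_\epsilon)}\mathbf P\{|\tilde\epsilon_N-\epsilon|>\delta\}\succeq e^{-R_N(1/2)}.$$

**Proof.** Take $Z$ from theorem 3 and densities $f,g'$ with $pg'\le f$. Given $Z$, draw the $x_i$ independently: from $g'$ if $Z_i=1$, and from $f'=(f-pg')/(1-p)$ otherwise. The resulting sequence is stationary with marginal density $f$.

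Replacing $\xi,\zeta$ by their conditional expectations given $Z$ preserves their covariance and does not increase their norms. These expectations are functions of the past and of the future of $Z$, respectively. So the sequence belongs to $\mathcal K(f)$.

1) Let $f,g$ be densities with $\int g^{1+\gamma}f^{-\gamma}<\infty$, and let $M=\lceil\tau N\rceil$. Take for $g'$ the density $g$ conditioned on the set $\{g\le f/(2p)\}$. By Markov's inequality the complement of this set has $g$-probability $O(p^\gamma)=o(1/N)$. Hence $pg'\le f$, and $g',f'$ are within $o(1/N)$ of $g,f$ in total variation.

Conditioning on $\Omega_j$ gives, for every function $0\le\chi\le1$ of the sample and every $j\le M$,
$$\sup_{\mathcal K(f)}\mathbf E\chi\ \ge\ e^{-(1+o(1))R_N(\tau)}\Big(\int\chi\;g^{\otimes j}\otimes f^{\otimes(N-j)}-o(1)\Big).\tag{3}$$
Reversal of time interchanges $r$ and $s$ and does not change $\lambda$. So (3) also holds with the $j$ factors $g$ placed last.

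Consider the change-point law $\nu=f_\epsilon^{\otimes M}\otimes f_0^{\otimes(N-M)}$. If the test rejects with $\nu$-probability at least $1/2$, then (3) with $(f,g)=(f_0,f_\epsilon)$ gives the bound for $w_1$. Otherwise use the reversed form of (3), with $(f,g)=(f_\epsilon,f_0)$ and $1-\tau$ in place of $\tau$. This is allowed because $f_0\le2f_\epsilon$, and it gives the bound for $w_2$.

2) Take $M=N$, $f=f_\epsilon$ and $g'=f_0$. Given $Z_1=\dots=Z_N=1$, the sample is i.i.d. with density $f_0$. Since i.i.d. sequences satisfy A1, we get $w_2\ge(1-w_1)\mathbf P\{Z_1=\dots=Z_N=1\}$.

3) An estimate defines a test between $\epsilon'$ and $\epsilon''$: choose the nearer value. The ratio $f_{\epsilon'}/f_{\epsilon''}$ is bounded away from zero and infinity, so the arguments above apply with $\tau=1/2$. ∎

Theorems 2 and 4 give the first three rows of the table. Under (G) they also give the whole trade-off between the errors: in units of $\lambda cN/\ln N$, the optimal pairs of positive exponents are $(\tau,1-\tau)$.

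The next theorem shows that the order of the observations must be used.

**Theorem 5.** *Let (G) and (2) hold, and put $v=\frac12\int|f_\epsilon-f_0|\,dx\le\epsilon$. Every test which is invariant under permutations of the sample satisfies*
$$\max(w_1,w_2)\succeq\exp\Big\{-R_N\Big(\frac v{1+v}\Big)\Big\}.$$

**Proof.** We use the overlapping contamination neighbourhoods of Huber (1965). Put $t=v/(1+v)$, $g_0=(f_\epsilon-f_0)_+/v$ and $g_1=(f_0-f_\epsilon)_+/v$. Then
$$g:=(1-t)f_0+tg_0=(1-t)f_\epsilon+tg_1.$$
Let $\chi$ be the rejection function of the test. By invariance, $\int\chi\,g^{\otimes N}$ is the average of $\int\chi\,g_0^{\otimes j}\otimes f_0^{\otimes(N-j)}$ over $j$ with the binomial $(N,t)$ law. So for any fixed $t<\tau<1$, some $j\le\tau N$ gives a value at least $\int\chi\,g^{\otimes N}-o(1)$.

If $\int\chi\,g^{\otimes N}\ge1/2$, apply (3) to the pair $(f_0,g_0)$ to bound $w_1$. Otherwise argue in the same way with $1-\chi$ and $(f_\epsilon,g_1)$ to bound $w_2$. Finally let $\tau\downarrow t$. ∎

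**Examples.** The minimax error is

- $\exp\{-(1+o(1))\,cN/(2\log_2N)\}$ if $\alpha(d)\le Be^{-cd}$;
- $\exp\{-(1+o(1))\,cN/\log_2N\}$ if $\rho(d)\le Be^{-cd}$;
- $N^{-(c/2+o(1))\log_2N}$ if $\rho(d)\le Bd^{-c}$.

The statistic of Brodsky and Darkhovsky, computed from the whole sample, is permutation invariant. In their experiment with standard Gaussian noise, $\epsilon=0.1$ and $h=2$, we have $v/(1+v)<0.065$. Under (G), a majority vote with the same statistic therefore multiplies the worst-case exponent by more than seven.

## 3. Generalizations

**Other models.** Theorem 1 uses no structure of the observations. The proofs of theorems 4 and 5 apply to any mixture $(1-\epsilon)f_0+\epsilon f_1$, $f_1\ne f_0$, on any sample space. So the results on detection extend to vector observations and to several abnormal regimes, provided that step 2 is replaced by a test whose errors $w_1,w_2$ tend to zero.

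**One sequence for all $N$.** Under (G), take the maximum of independent sequences from theorem 3 over all $M\ge M_0$. For large $M_0$ its mean is less than $1$, and it satisfies (G) by lemma 1(a) below and martingale convergence. By theorems 1 and 3, this single stationary sequence has
$$\mathbf P\{Z_1=\dots=Z_N=1\}=\exp\{-(1+o(1))\lambda cN/\ln N\}.$$
In particular, geometric $\rho$-mixing does not imply exponential convergence of bounded averages.

**The cases $r=1$ or $s=1$.** Here the classical argument applies. Take a large fixed $\ell$, so that each block errs with probability at most a small $\mu$. Any $k$ non-adjacent blocks all err with probability at most $(\mu+\rho_{r,s}(\ell))^k$. So a majority errs with probability at most $2^n(\mu+\rho_{r,s}(\ell))^{n/4}$, which is exponentially small. Independent observations show that no faster order is possible.

## Conclusion

Within the family $\rho_{r,s}$, at geometric or hyperbolic rates, exponentially small errors can be guaranteed only when $r=1$ or $s=1$. In all other cases one voting method attains the minimax exponent. The leading constant has been found in every such case except (H) with $r+s>1$, where only the power $\theta$ is determined. The results are asymptotic, and the block length was chosen for the proofs, not for moderate samples.

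## Proofs of theorems

### Proof of theorem 1

The sequence $\{y_j\}$ also satisfies A1. Let $\bar y_J$ be its average over an interval $J$ of indices, and $\bar y$ its average over all $n$ indices. Let $Q_L(\delta)$ be the supremum of $\mathbf P\{\bar y_J\ge\mu+\delta\}$ over all admissible sequences and all $J$ of length $L$. We have $\mathrm{Var}\,\bar y_J\le L^{-1}(1+2\sum_{d<L}\rho_{r,s}(d))$, so Chebyshev's inequality gives
$$Q_L(\delta)=O(L^{-\min(c,1)/2})\quad\text{for every }\delta>0.\tag{4}$$

**1) Condition (G).** We use an unbalanced form of the Cantor set argument of Merlevède, Peligrad and Rio. Put
$$\pi_1=e^{-\lambda(1-r)},\quad\pi_2=e^{-\lambda(1-s)},\quad\pi_*=\min(\pi_1,\pi_2),\quad\omega=(1-r)\pi_1+(1-s)\pi_2 .$$
Then $\pi_1+\pi_2=1$ and $-\sum\pi_i\ln\pi_i=\lambda\omega$.

Fix a small $\delta>0$ and a large $a>1/\pi_*$. Join the blocks into groups of $\lceil\sqrt a\,\ln N/\ell\rceil$ blocks, so that a group covers $L\sim\sqrt a\ln N$ observations. Let $E_i$ be the event that the average of the $y_j$ over group $i$ is at least $\mu+\delta$. For large $N$ we have $e^{cL}\ge4B$ and, by (4), $\mathbf P(E_i)\le e^{-a}/2$.

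We claim that for $u\ge\pi_*a$ the intersection of any $\lfloor m(u)\rfloor$ of the $E_i$ has probability at most $e^{-u}/2$, where
$$m(u)=\frac{u\ln u}{\lambda cL}+\frac{3u}{\pi_*a}-2.$$
For $u\le a$ this holds because $m(u)\ge1$. For $u>a$ it is enough to deduce the claim from the claims for $\pi_1u$ and $\pi_2u$.

With $k=\lceil\omega u/(cL)\rceil+1$ we have $m(\pi_1u)+m(\pi_2u)+k\le m(u)$. Among the given events keep the first $\lfloor m(\pi_1u)\rfloor$ and the last $\lfloor m(\pi_2u)\rfloor$. At least $k$ groups lie between the two collections. So the probability is at most
$$\tfrac14e^{-u}+Be^{-ckL}e^{-r\pi_1u-s\pi_2u}\le\tfrac12e^{-u},$$
which proves the claim.

If $\bar y\ge z$, at least $(\tau_\delta-o(1))N/L$ of the $E_i$ occur, where $\tau_\delta=(z-\mu-\delta)/(1-\mu-\delta)$. Take $0<t<\tau_\delta$ and $u=R_N(t)$. Then $m(u)\le(t+O(a^{-1/2}))N/L$. For large $a$ and $N$, the union bound gives
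$$\mathbf P\{\bar y\ge z\}\le2^{N/L}e^{-u}\le\exp\{-(t-O(a^{-1/2}))\lambda cN/\ln N\}.$$
It remains to let $a\to\infty$, $t\uparrow\tau_\delta$ and $\delta\downarrow0$.

Under (H) it is enough to prove the bounds with $n$ in place of $N$, since $n=N^{1-o(1)}$.

**2) Condition (H): power bounds.** Cut an interval of length $L$ into $K>6/\delta$ parts of length $L'=\lfloor L/K\rfloor$ and a remainder. If $\bar y_J\ge\mu+\delta$ and $L$ is large, at least three parts have average at least $\mu+\delta/2$. Two of them are not adjacent, so
$$Q_L(\delta)\le K^2\big[Q_{L'}(\delta/2)^2+BL'^{-c}Q_{L'}(\delta/2)^{r+s}\big].$$
Thus, if $Q_L(\delta)=O(L^{-a})$ for all $\delta$, the same is true with $\min(2a,\ c+(r+s)a)$ in place of $a$.

Start from (4) and iterate. If $r+s<1$ we reach every $a<c/(1-r-s)$, which proves the theorem in that case. If $r+s\ge1$ we reach every $a$.

**3) Condition (H), $r+s=1$.** Put
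$$\delta=(z-\mu)/2,\qquad k=\ln^{3/2}n,\qquad\eta=\ln^{-1/3}n,\qquad L_*=\exp(\ln^{9/10}n),$$
$$W_J=(\bar y_J-\mu-\delta)_+,\qquad V(L)=\sup_{|J|=L}\mathbf EW_J^k .$$
For $L_*<L\le n$, cut $J$ into consecutive parts $J_1,J_0,J_2$ of lengths
$$L_1=\lfloor r(1-\eta)L\rfloor,\qquad L_0=L-L_1-L_2,\qquad L_2=\lfloor s(1-\eta)L\rfloor .$$
For large $n$ all three lengths are at least $\eta L$. Write $W_i=W_{J_i}$ and $W^*=\max_iW_i$. By convexity, $W_J\le\sum(L_i/L)W_i$.

Suppose that $W_J>(1-\eta)W^*$. Then $t_i=1-W_i/W^*$ is $O(\eta)$ for $i=1,2$, and
$$\ln(W_J/W^*)\le-\tfrac{L_1}Lt_1-\tfrac{L_2}Lt_2\le r\ln(1-t_1)+s\ln(1-t_2)+O(\eta^2).$$
So in all cases
$$W_J^k\le e^{O(k\eta^2)}W_1^{rk}W_2^{sk}+e^{-k\eta}(W_0^k+W_1^k+W_2^k).$$

By step 2, $\mathbf P\{W_i>0\}=O(L^{-c})$ for $i=1,2$. Hölder's inequality then gives
$$\mathbf EW_1^{rk}\,\mathbf EW_2^{sk}\le O(L^{-c})V(L_1)^rV(L_2)^s .$$
By (H), the covariance of $W_1^{rk}$ and $W_2^{sk}$ is at most $B(\eta L)^{-c}V(L_1)^rV(L_2)^s$. Since $k\eta^2+\ln(1/\eta)=o(\ln L_*)$, we obtain, uniformly in $L$,
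$$V(L)\le L^{-c+o(1)}V(L_1)^rV(L_2)^s+3e^{-k\eta}\max_iV(L_i).\tag{5}$$

Fix $0<a<c/(2\kappa)$. We show by induction on $L\le n$ that, for large $n$,
$$V(L)\le\bar V(L):=\exp(a\ln^2L_*-a\ln^2L).$$
For $L\le L_*$ this follows from $V\le1$. For $L>L_*$ we have
$$r\ln^2L_1+s\ln^2L_2\ge(r\ln L_1+s\ln L_2)^2\ge\ln^2L-(2\kappa+o(1))\ln L .$$
So the first term in (5) is at most $L^{2a\kappa-c+o(1)}\bar V(L)$. The second is at most $3\exp\{-k\eta+2a\ln(1/\eta)\ln n\}\bar V(L)$, where $k\eta=\ln^{7/6}n$. Both are less than $\bar V(L)/2$, which completes the induction.

Finally, $\mathbf P\{\bar y\ge z\}\le\delta^{-k}\bar V(n)=\exp\{-(a+o(1))\ln^2n\}$.

**4) Condition (H), $r+s>1$.** Now put $\pi_1=r^{1/(1-\theta)}$, $\pi_2=s^{1/(1-\theta)}$, $\pi_*=\min\pi_i$ and $\delta=(z-\mu)/2$. Fix $t>0$. Define the events $E_i$ as in step 1, but for groups of a fixed number of blocks.

Let $S(u)$ be the supremum of $\ln\mathbf E\exp(tu^{\theta-1}\sum\mathbb I(E_i))$, where the sum runs over at most $u+1$ consecutive groups. By (4) we may choose the group size so that $S(u)\le1$ for $\pi_*\le u\le1$.

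For $u>1$, split the sum into two sums of at most $\pi_1u+1$ and $\pi_2u+1$ terms. Apply $\mathbf E\xi\zeta\le(1+B)\|\xi\|_{1/r}\|\zeta\|_{1/s}$. Since $u^{\theta-1}/r=(\pi_1u)^{\theta-1}$ and $u^{\theta-1}/s=(\pi_2u)^{\theta-1}$, we get
$$S(u)+K_0\le r\,(S(\pi_1u)+K_0)+s\,(S(\pi_2u)+K_0),\qquad K_0=\frac{\ln(1+B)}{r+s-1}.$$
As $r\pi_1^\theta+s\pi_2^\theta=1$, induction gives $S(u)+K_0\le K_1u^\theta$. Here $K_1=(K_0+1)/\pi_*$ does not depend on $t$.

Let $u$ be the total number of groups, and choose $t=2(K_1+1)/\delta$. If $\bar y\ge z$ and $n$ is large, at least $\delta u/2$ of the $E_i$ occur. By Markov's inequality this has probability at most $e^{-u^\theta}$, and $u$ is of order $n$. ∎

### Proof of theorem 2

By truncation and the variance bound preceding (4), block averages of any integrable function converge in probability, uniformly over $\mathcal K(f)$ and over blocks.

Divide the line into finitely many intervals, on each of which $\int(1+|x|)f$ is small. This shows that the block averages of $\mathbb I\{x\in I\}$ and $x\,\mathbb I\{x\in I\}$ converge uniformly over all intervals $I$. Together with the convergence of $\bar x$ and the absolute continuity of the integral, it gives $\sup_b|\Psi_\ell(b)-\Psi(b)|\to0$ in probability, with the same uniformity.

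Under the alternative, $m_3/\bar x^3\to(1/\epsilon-1)(1/\epsilon-2)$. So the block estimates of $\epsilon$ are consistent in the same sense.

Let $y_j$ indicate that block $j$ makes a wrong decision or, for estimation, errs by more than $\delta$. For any $\mu>0$ and large $N$ we have $\mathbf Ey_j\le\mu$. The three errors in the theorem imply $\bar y\ge\tau$, $\bar y\ge1-\tau$ and $\bar y\ge1/2$, respectively. Apply theorem 1 and let $\mu\downarrow0$. ∎

### Proof of theorem 3

For two random elements $U,V$, define $\rho_{r,s}(U,V)$ as in A1, with $\xi=\xi(U)$ and $\zeta=\zeta(V)$. The next lemma replaces the tensorization property of maximal correlation (see Witsenhausen, 1975).

**Lemma 1.** *Let $(U_j,V_j)$, $1\le j\le M$, be independent pairs with $\rho_{r,s}(U_j,V_j)\le e_j$. Put $U=(U_j)$ and $V=(V_j)$.*

*(a) $\rho_{r,s}(U,V)\le\prod(1+e_j)-1$.*

*(b) Suppose that $r+s=1$, and that each $U_j$ and each $V_j$ is a random set which is non-empty with probability at most $1/(2M)$. Then $\rho_{r,s}(U,V)\le K_r\max e_j$, where $K_r$ depends only on $r$.*

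**Proof.** Let $\|\xi\|_{1/r}=\|\zeta\|_{1/s}=1$, and let $\mathcal G_j$ be generated by the first $j$ pairs. Then $\xi_j=\mathbf E(\xi|\mathcal G_j)$ depends only on $U_1,\dots,U_j$, and $\zeta_j=\mathbf E(\zeta|\mathcal G_j)$ only on $V_1,\dots,V_j$. We have
$$|\mathrm{Cov}(\xi,\zeta)|=\Big|\sum_j\mathbf E\,\mathrm{Cov}(\xi_j,\zeta_j|\mathcal G_{j-1})\Big|\le\sum_je_j\,\mathbf EF_jF_j'.$$
Here $F_j$ is the conditional $L^{1/r}$ norm of $\xi_j-\xi_j^0$ given $\mathcal G_{j-1}$, and $\xi_j^0$ is any function of $U_1,\dots,U_{j-1}$. The variable $F_j'$ is defined in the same way from $\zeta$ and $s$.

(a) Take $\xi_j^0=\zeta_j^0=0$. By induction on the number of pairs, $\mathbf EF_jF'_j\le\prod_{i<j}(1+e_i)$. Summation over $j$ gives the bound.

(b) Let $\xi_j^0$ be the value of $\xi_j$ at $U_j=\emptyset$, and put $I_j=\mathbb I\{U_j\ne\emptyset\}$. Then $\mathbf E|\xi_j^0|^{1/r}\le2$, so
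$$\sum_j\mathbf EF_j^{1/r}\le2^{1/r}\Big(1+\sum_j\mathbf E|\xi_j|^{1/r}I_j\Big).$$
Put $T_0=0$ and $T_j=\max_{1\le i\le j}|\xi_i|^{1/r}$. As in the proof of the Carleson embedding theorem, the last sum is at most
$$\sum_i\mathbf E\Big[(T_i-T_{i-1})\,\mathbf E\Big(\sum_{j\ge i}I_j\,\Big|\,\mathcal G_i\Big)\Big]\le2\,\mathbf ET_M .$$
By Doob's inequality this is bounded in terms of $r$. The same argument bounds $\sum_j\mathbf E(F'_j)^{1/s}$, and Hölder's inequality completes the proof. ∎

**1) Passage to a stationary sequence.** Let $\mathcal Y$ be a random subset of $\{1,\dots,M\}$, and let $e(d)$ be the coefficient $\rho_{r,s}(d)$ of its indicator sequence. Take independent copies $\mathcal Y_k$, $k\in\mathbb Z$, and let $Z$ be the indicator of $\bigcup_k(k+\mathcal Y_k)$. Then $Z$ is strictly stationary, and
$$p\le M\,\mathbf P\{\mathcal Y\ne\emptyset\},\qquad\mathbf P\{Z_1=\dots=Z_M=1\}\ge P^*:=\mathbf P\{\mathcal Y=\{1,\dots,M\}\}.$$
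The event $\Omega_j$ occurs if $\mathcal Y_{j-M}$ is full and $\mathcal Y_k$ is empty for $j-M<k<M^2$. Hence
$$\mathbf P(\Omega_j)\ge P^*\big(1-2M^2\,\mathbf P\{\mathcal Y\ne\emptyset\}\big).$$

At most $M$ copies can meet both a given past and a given future. The others can be integrated out without changing the covariance or increasing the norms. So lemma 1, with $e_j=e(d)$, bounds the coefficient of $Z$.

**2) Condition (G): construction of $\mathcal Y$.** Put
$$\sigma=1-\max(r,s),\quad\ell=\lceil\ln^4M\rceil,\quad n=\lceil M/\ell\rceil,\quad q=e^{-\ln^2M},\quad\beta=\ln^7M .$$
Cut $\{1,\dots,M\}$ into $n$ cells of length $\ell$, the last possibly shorter. For $\Delta\ge1$ and $u,v\ge0$ let
$$\Phi_\Delta(u,v)=\min\{u+v,\ ru+sv+\beta+c\ell\Delta\}.$$
This function is nondecreasing in $u,v,\Delta$. It is subadditive in $(u,v)$, since it equals $ru+sv+\min\{(1-r)u+(1-s)v,\ \beta+c\ell\Delta\}$.

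Define a function $\Gamma$ on subsets of $\{1,\dots,n\}$ recursively. Put $\Gamma(\emptyset)=0$ and $\Gamma(\{i\})=\beta$. For $|A|\ge2$, let $\Gamma(A)$ be the largest of the following numbers:

- $\Gamma(A')$, for proper subsets $A'\subset A$;
- $\Phi_\Delta(\Gamma(A_1),\Gamma(A_2))$, for *splits* $A=A_1\cup A_2$ into non-empty parts with gap $\Delta=\min A_2-\max A_1\ge1$.

Informally, $\Gamma(A)$ is the cost that the mixing condition imposes on occupying the cells of $A$.

The function $\Gamma$ is monotone. It is also subadditive:
$$\Gamma(A\cup D)\le\Gamma(A)+\Gamma(D).\tag{6}$$
We prove (6) by induction on $|A\cup D|$; it is clear for $|A\cup D|\le1$. If the maximum is attained at a proper subset, use the induction hypothesis and monotonicity. If it is attained at a split with gap $\Delta$, let $A_i,D_i$ be the intersections of $A,D$ with the two parts. The induction hypothesis and the subadditivity of $\Phi_\Delta$ give
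$$\Gamma(A\cup D)\le\Phi_\Delta(\Gamma(A_1),\Gamma(A_2))+\Phi_\Delta(\Gamma(D_1),\Gamma(D_2)).$$
The first term is at most $\Gamma(A)$, because either $A_1,A_2$ form a split of $A$ with gap at least $\Delta$, or one of them is empty. Likewise the second is at most $\Gamma(D)$.

Put $m(A)=q^{|A|}e^{-\Gamma(A)}$. In the spirit of Shearer (1985), we define a random set $Y\subseteq\{1,\dots,n\}$ by inclusion–exclusion:
$$\mathbf P\{Y=S\}=\sum_{A\supseteq S}(-1)^{|A\setminus S|}m(A).$$
Let $t_k$ be the sum of $m(A)$ over $A\supseteq S$ with $|A\setminus S|=k$. Monotonicity of $\Gamma$ gives $t_{k+1}\le nq\,t_k\le t_k/2$. So the alternating sum satisfies
$$\mathbf P\{Y=S\}\ge m(S)/2>0.\tag{7}$$
By Möbius inversion, $\mathbf P\{Y\supseteq A\}=m(A)$. In particular the total mass is $m(\emptyset)=1$.

Let $\mathcal Y$ be the union of the cells indexed by $Y$ and of an independent *noise* set, which contains each site independently with probability $q$. Then
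$$\mathbf P\{\mathcal Y\ne\emptyset\}\le2Mq,\qquad-\ln P^*\le\Gamma(\{1,\dots,n\})+O(M/\ln^2M).\tag{8}$$

**3) Condition (G): the size of $\Gamma$.** For non-empty $A$ write $\|A\|=c\ell(\max A-\min A)$. For a split we have $\|A\|=\|A_1\|+\|A_2\|+c\ell\Delta$.

First we obtain a rough bound. Choose $0<\gamma<1$ with $\gamma':=(1-\sigma/2)2^{1-\gamma}<1$, and put $K=1/(1-\gamma')$. The minimum of two numbers is at most their mean, so
$$\Phi_\Delta(u,v)\le(1-\sigma/2)(u+v)+(\beta+c\ell\Delta)/2 .$$
Since $|A_1|^\gamma+|A_2|^\gamma\le2^{1-\gamma}|A|^\gamma$, induction gives $\Gamma(A)\le\|A\|/2+K\beta|A|^\gamma$. Also $K\beta|A|^\gamma\le|A|+(K\beta)^{1/(1-\gamma)}$. For $c\ell\ge2$ it follows that
$$\Gamma(A)\le\|A\|+E,\qquad E=1+(K\beta)^{1/(1-\gamma)}.\tag{9}$$

Now fix $0<\delta<1$ and put
$$u_*=\frac{E+\beta}{\delta\sigma},\qquad\Lambda(u)=u+\frac{1-\delta}\lambda\,u\,\ln_+(u/u_*),$$
where $\ln_+=\max(\ln,0)$. We prove by induction on $|A|$ that
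$$\Lambda(\Gamma(A))\le\|A\|+E.\tag{10}$$
Let $u=\Gamma(A)$. If $u\le u_*$, this is (9). If $u$ is attained at a proper subset, it follows from the induction hypothesis.

In the remaining case $u=\Phi_\Delta(u_1,u_2)>u_*$, where $u_i=\Gamma(A_i)$ for some split. Choose $0\le v_i\le u_i$ with $v_1+v_2=u$, and put $T=(1-r)v_1+(1-s)v_2\ge\sigma u$. By Gibbs' inequality and the definition of $\lambda$, we have $\sum v_i\ln(u/v_i)\le\lambda T$. Hence
$$\Lambda(u)\le\Lambda(v_1)+\Lambda(v_2)+(1-\delta)T.$$
Further, $\Lambda(v_i)\le\Lambda(u_i)-(u_i-v_i)$. The inequality $u\le ru_1+su_2+\beta+c\ell\Delta$ gives $T\le\beta+c\ell\Delta+\sum(u_i-v_i)$. Combining these bounds,
$$\Lambda(u)\le\Lambda(u_1)+\Lambda(u_2)+\beta+c\ell\Delta-\delta\sigma u\le\|A\|+2E+\beta-\delta\sigma u\le\|A\|+E .$$
This proves (10).

The numbers $E$ and $u_*$ are bounded by powers of $\ln M$, and $\|\{1,\dots,n\}\|\le cM$. Since $\delta$ is arbitrary, (8) and (10) give
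$$-\ln P^*\le(1+o(1))\lambda cM/\ln M .$$

**4) Condition (G): the mixing coefficient.** Let $\xi$ depend on $\mathcal Y\cap[1,t]$ and $\zeta$ on $\mathcal Y\cap[t+d,M]$, with $\|\xi\|_{1/r}=\|\zeta\|_{1/s}=1$. Let $i\le j$ be the indices of the cells containing $t$ and $t+d$. Expand
$$\mathbf E(\xi|Y)=\sum_{A\subseteq[1,i]}\hat\xi(A)\,\mathbb I\{A\subseteq Y\},\qquad\mathbf E(\zeta|Y)=\sum_{D\subseteq[j,n]}\hat\zeta(D)\,\mathbb I\{D\subseteq Y\}.$$
Given $Y$, the variables $\xi$ and $\zeta$ are independent. Therefore
$$\mathrm{Cov}(\xi,\zeta)=\sum_{A,D\ne\emptyset}\hat\xi(A)\hat\zeta(D)\,[\,m(A\cup D)-m(A)m(D)\,].\tag{11}$$
By (6), every bracket is non-negative.

By (7), $|\mathbf E(\xi|Y=S)|\le2m(S)^{-r}$. There is also a second bound. The noise fills cell $i$ with probability at least $q^\ell$, so the law of $\mathcal Y$ given $Y=S$ is at most $q^{-\ell}$ times its law given $Y=S\setminus\{i\}$. Thus $|\mathbf E(\xi|Y=S)|\le2q^{-\ell}m(S\setminus\{i\})^{-r}$.

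The coefficient $\hat\xi(A)$ is an alternating sum of these conditional expectations over $S\subseteq A$. Hence
$$|\hat\xi(A)|\le2\,(2q^{-r})^{|A|}\min\{e^{r\Gamma(A)},\ q^{-\ell}e^{r\Gamma(A\setminus\{i\})}\}.\tag{12}$$
The same bound holds for $\hat\zeta(D)$, with $s,j$ in place of $r,i$.

Suppose that $A$ and $D$ are disjoint. They form a split with some gap $\Delta$, and $d\le(\Delta+1)\ell$. Since $\Gamma(A\cup D)\ge\Phi_\Delta(\Gamma(A),\Gamma(D))$, the bracket is at most
$$q^{|A|+|D|}\exp\{-r\Gamma(A)-s\Gamma(D)-\beta-c\ell\Delta\}.$$
By the first bound in (12), the corresponding term of (11) is at most $4(2q^\sigma)^{|A|+|D|}e^{-\beta+c\ell-cd}$ in absolute value.

Otherwise $i=j$, $A\cap D=\{i\}$ and $d<\ell$. In this case
$$\Gamma(A\cup D)\ge r\Gamma(A\setminus\{i\})+s\Gamma(D\setminus\{i\})+\sigma\beta .$$
For $D=\{i\}$ this follows from monotonicity and $\Gamma(A)\ge\beta$. For larger $D$, use in addition the split into $A$ and $D\setminus\{i\}$. Bound the bracket by $m(A\cup D)$ and use the second bound in (12). The term is then at most $4(2q^\sigma)^{|A|+|D|}q^{-2\ell-1}e^{-\sigma\beta}$ in absolute value.

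We have $\ell\ln(1/q)=o(\beta)$ and
$$\sum_{A,D}(2q^\sigma)^{|A|+|D|}\le(1+2q^\sigma)^{2n}\to1 .$$
So $e(d)\le e^{-\sigma\beta/2}e^{-cd}$ for all $d$, once $M$ is large. By lemma 1(a), the coefficient of $Z$ is at most $2Me^{-\sigma\beta/2}e^{-cd}$. Together with (8) and steps 1 and 3, this proves all the assertions under (G).

**5) Condition (H), $r+s<1$.** Here we define $Z$ directly. Put $\pi=(M^{-c}/\ln M)^{1/(1-r-s)}$. Let the $b_k$ be independent Bernoulli variables with mean $\pi/(2M)$, and let $Z_i=\max_{i-2M<k\le i}b_k$. Then $p\le\pi$ and $\mathbf P\{Z_1=\dots=Z_M=1\}\ge\pi/4$. Also $\rho_{r,s}(d)=0$ for $d\ge2M$.

Let $F$ be the event that $b_k=1$ for some $t-2M<k\le t$, so that $\mathbf P(F)\le\pi$. Given the complement of $F$, the past up to $t$ and the future are independent. Subtract from $\xi,\zeta$ their conditional means on this complement, which at most triples their norms. Then only $F$ contributes to $\mathbf E\xi\zeta$, $\mathbf E\xi$ and $\mathbf E\zeta$.

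Hölder's inequality gives $\rho_{r,s}(d)\le18\pi^{1-r-s}$. For large $M$ this is at most $Bd^{-c}$ for all $d<2M$.

**6) Condition (H), $r+s\ge1$.** For $1\le i\le M$ put
$$G(i)=\frac c{2\kappa}(\ln i+\ln^{2/3}M)^2\quad\text{if }r+s=1,\qquad\quad G(i)=i^{\theta'}\ln^2M\quad\text{if }r+s>1,$$
where $\theta<\theta'<1$ is fixed. Put $a_i=e^{-G(i)}$ and $a_{M+1}=0$.

Choose at most one integer interval $I$. Each interval of length $k\le M$ that meets $[1,M]$ is chosen with probability $a_k-a_{k+1}$, and $I=\emptyset$ with the remaining probability. Let $\mathcal Y=I\cap[1,M]$. Then $P^*=e^{-G(M)}$, and $\mathbf P\{I\ne\emptyset\}\le2Ma_1$ decreases faster than any power of $M$.

For $1\le t<t+d\le M$, let $\xi$ be a function of $U=I\cap(-\infty,t]$ and $\zeta$ a function of $V=I\cap[t+d,\infty)$. At the cost of a factor $9$ we may assume that $\xi(\emptyset)=\zeta(\emptyset)=0$ and $\|\xi\|_{1/r}=\|\zeta\|_{1/s}=1$. Then $|\mathbf E\xi\,\mathbf E\zeta|\le(2Ma_1)^{2-r-s}$, which is smaller than any power of $M$.

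The product $\xi\zeta$ vanishes outside the event $F$ that $I$ contains both $t$ and $t+d$. On $F$ write $i=|U|$, $j=|V|$ and $k=|I|=i+j+d-1$. The value $U=(t-i,t]$ has probability $a_i$, and the corresponding value of $V$ has probability $a_j$.

*The case $r+s>1$.* By Hölder's inequality and $\theta'>\theta$, there is $\delta>0$ such that $ri^{\theta'}+sj^{\theta'}\le(1-\delta)k^{\theta'}$. Since $|\xi|\le a_i^{-r}$ and $|\zeta|\le a_j^{-s}$ on $F$,
$$\mathbf E|\xi\zeta|\le M^2\max a_ka_i^{-r}a_j^{-s}\le M^2e^{-\delta\ln^2M}.$$
Lemma 1(a) shows that $Z$ satisfies (H) for large $M$. Letting $\theta'\downarrow\theta$ slowly with $M$ gives $-\ln P^*=M^{\theta+o(1)}$.

*The case $r+s=1$.* Put $u=\ln(k/i)$, $v=\ln(k/j)$ and $L=\ln k+\ln^{2/3}M$. Then $0<u,v\le L$. Since $e^{-u}+e^{-v}\le1$, Gibbs' inequality gives $ru+sv\ge\kappa$. Therefore
$$G(k)-rG(i)-sG(j)=\frac c{2\kappa}\,[\,ru(2L-u)+sv(2L-v)\,]\ge cL-O(1).$$
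Indeed, if $u$ or $v$ exceeds $u_0=2\kappa/\min(r,s)$, one term in the bracket is already at least $2\kappa L$. Otherwise the bracket is at least $\kappa(2L-u_0)$.

Thus on $F$
$$(a_k/a_i)^r(a_k/a_j)^s\le\varepsilon_Md^{-c},\qquad\varepsilon_M=O\big(e^{-c\ln^{2/3}M}\big).$$
By Hölder's inequality,
$$\mathbf E|\xi\zeta|\le\varepsilon_Md^{-c}\Big(\mathbf E\,|\xi|^{1/r}\frac{a_i}{a_k}\,\mathbb I(F)\Big)^r\Big(\mathbf E\,|\zeta|^{1/s}\frac{a_j}{a_k}\,\mathbb I(F)\Big)^s .$$
Summing first over $k$ with $U$ (respectively $V$) fixed, we see that each expectation is at most
$$\sum_{k\le M}\frac{a_k-a_{k+1}}{a_k}\le1+G(M)=O(\ln^2M).$$
So $e(d)=o(1)\,d^{-c}$ uniformly in $d$, and lemma 1(b) shows that $Z$ satisfies (H) for large $M$. Finally, $-\ln P^*=G(M)\sim c\ln^2M/(2\kappa)$. ∎
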